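# Dusk: A Payment Relay with Universally Optimal Privacy, up to a Constant Factor in Collateral

Claude

*Autonomous unpublished manuscript*

## Abstract

Twilight hides payments in a payment channel network by adding noise to each relay's liquidity checks, and pays for the noise with locked coins. We determine, up to a constant factor, how much better any independently operating relay can do.

Consider a channel with $T$ time slots and at most $n\le T$ settled payments, whose relay locks $\omega$ extra coins and errs with probability at most $1/n$. Assume that $n$ is large, that $\log_2T\le\omega\le n^c$ for a small constant $c$, and that the capacity is at least $12\omega$. We show that an adaptive attacker can always extract an exact sample of one simple distribution about a one-coin payment. The sample consists of $\log n$ coin flips, which the payment biases by $\Theta(\log n/\omega)$, and one rare event, whose probability it multiplies by $1+\Theta(\log T/\omega)$.

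We present Dusk, a relay that leaks nothing more. Against an attacker who sets the pace of each channel, Dusk with $O(\omega)$ coins is therefore at least as private as any relay with $\omega$ coins. This holds simultaneously for all $(\varepsilon,\delta)$, all topologies, and all distributions over routes that use each channel in one fixed direction.

## 1 Introduction

A relay in a payment channel network (PCN) must tell its clients whether it can carry their payments. These answers expose the channel's balance to anyone who submits requests and then aborts them. Dotan, Tochner, Zohar and Gilad address this problem with Twilight [8], whose relays mask their balances with a tree of Gaussian noise. When the payer picks one of $r$ disjoint routes of $l$ channels, and $r$ is moderate, their analysis gives $(\varepsilon,\delta)$-differential privacy for a one-coin payment with

$$O\Big(\varepsilon^{-1}\sqrt{l\ln(1/\delta)/r}\,\log^{3/2}T\Big)\tag{1}$$

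extra coins per channel. (We apply their integrity bound to all $T$ slots.)

Could another relay be much cheaper? Recent work gives tight lower bounds for a single private counter [1, 6, 12], but these do not settle the question. A network can be private even when its channels, taken one at a time, are not. Its privacy depends on the whole distribution of each channel's privacy loss. In principle, short routes, long routes and overlapping routes might each call for a different mechanism.

We show that one mechanism serves them all. We identify a *reference leak* of $\lceil\log_2n\rceil+1$ independent bits. The attacker's whole view of our relay, Dusk, can be generated from these bits. Conversely, the bits can be generated by attacking any relay that locks a constant factor fewer coins. Both reductions are exact, so no error accumulates over the network.

The main difficulty is the attack. One payment must expose both the noise that hides other payments and the noise that hides idle time, and the two exposures must be independent. The attack must also fit in a channel of capacity $O(\omega)$. We surround the payment with decoys that the attacker deliberately forgets, and we use the relay's own answers to keep the balance in a narrow window.

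Our contributions, for the parameter range in the abstract and the model in §3, are:

- Dusk, and a matching attack on every relay (Theorems 1–3).
- Universal optimality up to a constant factor in collateral (Theorem 4). For $T\le n^{O(1)}$, it holds even if the payment's slot on each channel is drawn in advance (Theorem 5).
- The optimal collateral as a function of $n,T,l,r,\varepsilon,\delta$, for small $r\varepsilon$ and $\delta$ (Theorem 6), and a limit on what more routes can achieve (Theorem 7).

The results are asymptotic. The constants are far from practical, and we have not implemented Dusk.

## 2 A Primer on Comparing Leaks

**Simulation.** A *leak* about a secret $\theta\in\{0,1\}$ is a pair of distributions $(P_0,P_1)$. It *simulates* $(Q_0,Q_1)$ if a single randomized map sends $P_\theta$ to $Q_\theta$ for both values of $\theta$. By Blackwell's theorem [3], one finite leak simulates another if and only if, at every significance level, its best test is at least as powerful.

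**Bits.** For $0<a\le b\le1$, an *$(a,b)$-bit* equals 1 with probability $\frac{a}{a+b}(1+\theta b)$. Its likelihood ratio is $1+b$ at 1 and $1-a$ at 0. The following lemma is a form of the usual reduction to randomized response [7, 14].

**Lemma 1.** *Suppose $(1-a)P_0\le P_1\le(1+b)P_0$. A Bernoulli variable with mean $p+\theta\tau$, where $\tau>0$ and $\tau\ge\max\{a(1-p),bp\}$, simulates $(P_0,P_1)$. In particular, an $(a,b)$-bit does.*

*Proof.* On seeing $y\in\{0,1\}$, sample from $P_0+\frac{y-p}{\tau}(P_1-P_0)$. The hypotheses make this measure nonnegative, and its average is $P_\theta$. □

## 3 Overview

| Symbol | Description |
|---|---|
| $T,\ n$ | numbers of slots and of settlements, $4\le n\le T$ |
| $L,\ d,\ q$ | $\lceil\log_2T\rceil$, $\lceil\log_2n\rceil$, and $d/L$ |
| $C,\ x$ | capacity and balance; initially $x=x_0=\lfloor C/2\rfloor$ |
| $\omega$ | collateral |

*Table 1: Notation for one channel.*

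In each slot, the relay receives nothing, a *settlement* $z$, or a *probe* $z$, where $z$ is an integer. A settlement adds $z$ to $x$. A probe asks whether the relay would allow that change, and the relay accepts or rejects it. Traffic is *valid* if it has at most $n$ settlements and keeps $x$ in $[0,C]$. A relay is any randomized online algorithm that sees only this traffic and the slot numbers.

**Definition 1.** *A relay has collateral $\omega$ if the following hold for all valid, adaptively chosen traffic.*

- *Integrity: with probability at least $1-1/n$, it never accepts a probe with $x+z\notin[0,C]$.*
- *Efficiency: in each fixed slot, the probability that it rejects a probe leaving the paying side at least $\omega$ coins is at most $1/n$.*

The second condition corresponds to Twilight's $\Delta$-inefficiency with $\Delta=1/n$.

### 3.1 Threat model

The attacker knows the relays' code and has unbounded computation. It chooses each channel's traffic adaptively and *marks* one slot, also adaptively, as in [13]. In that slot, channel $e$ receives Alice's settlement of $+1$ if $\theta_e=1$, and nothing if $\theta_e=0$. The traffic must be valid in both cases.

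The vector $\theta$ indicates Alice's route, and $\theta=0$ means that she does not pay. Her possible routes thus cross each channel in one fixed direction. The network is $(\varepsilon,\delta)$-private if the attacker's views under a random route and under $\theta=0$ satisfy both differential privacy inequalities.

Relays use independent randomness and do not communicate. The attacker interleaves the slots of different channels as it likes. This is automatic when slots count requests, and §6.4 treats slots that follow a clock.

We assume that an aborted probe releases its funds before the next request arrives. A request that holds funds for longer counts as a settlement, and so does its release.

### 3.2 Goals

For $w\ge L$, the *reference leak* $R(w)$ consists of the following independent bits:

- $d$ *balanced bits*, each a $(d/w,\,d/w)$-bit;
- one *rare bit*, a $(d/w,\,L/w)$-bit.

By Lemma 1, $R(w)$ simulates $R(w')$ for all $w'\ge w$. We want a relay with collateral $O(w)$ that leaks at most $R(w)$, and a proof that every relay with collateral $\omega$ leaks at least $R(O(\omega))$.

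## 4 Noisy Processing in Epochs

Like the sparse counter of Dwork et al. [10], Dusk cuts time into epochs and builds a noise tree over them. It differs in its rule for closing an epoch. Fix $w\ge L$ and put $\beta=L/(2w)$.

### 4.1 Closing an epoch

An epoch starts with $A=1$ and a fresh secret threshold $W$, where $\Pr[W>y]=y^{-q}$ for $y\ge1$. Let $v$ be the sum of the absolute values of its settlements so far. After every slot, Dusk sets

$$A\leftarrow A+T^{-4}e^{\beta v},$$

and closes the epoch if $A\ge W$.

### 4.2 Answering probes

The net amount of a closed epoch becomes the next leaf of a binary tree with $2^d$ leaves. (If the leaves run out, Dusk stops updating.) Each non-root node holds the sum of its leaves plus independent Laplace noise of scale $2w/d$.

Dusk estimates the balance as $x_0$ plus the values of at most $d$ such nodes that exactly cover the closed epochs. It accepts a probe if, according to this estimate, the paying side keeps at least $34w$ coins.

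## 5 Attacking an Arbitrary Relay

Fix a relay with integer collateral $\omega\ge L$, and set

$$u=\lfloor L/4\rfloor,\quad g=\Big\lceil\frac{2\omega+1}{u}\Big\rceil,\quad h=2\Big\lfloor\frac{\log_2n}{40}\Big\rfloor,\quad M=\lceil n^{1/10}\rceil,$$

$$a=\frac d{2000\,\omega},\qquad b=\frac L{2000\,\omega}.$$

The attack has $4^h$ *blocks* of $M$ *rounds* each. A round consists of $M$ *trials* followed by a *reset*. Every trial and reset occupies a fixed range of slots, padded with idle slots.

To define the attack, imagine an *overseer* who knows $x$. Before the attacker sees an answer, the overseer reverses it if it accepts an overspend, or if it wrongly rejects a probe during a reset. Appendix A.2 removes the overseer.

### 5.1 Resets

Every round starts with $x\in[x_0,x_0+\omega]$, and its trials will raise $x$ by zero or one. In the reset, the attacker probes a withdrawal of each amount in $[x_0-\omega,x_0+\omega+1]$. The largest accepted amount $Y$ satisfies $x-\omega\le Y\le x$. The attacker settles $x_0-Y$, which returns $x$ to $[x_0,x_0+\omega]$. It does not need to know $x$ to do so.

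### 5.2 Trials

A trial adapts the halving construction of Cohen et al. [6]. It has $2^u$ cells. Each cell has $ug$ slots for deposits, followed by a probe to withdraw $x_0+\omega+1$ coins.

The attacker draws a uniform *target* cell. Let $I_1\supset\dots\supset I_u$ be the dyadic intervals that contain it, with $|I_j|=2^{u-j}$. *Batch $j$* consists of $g$ one-coin deposits, placed in the $j$th group of $g$ slots in the first cell of $I_j$.

The attacker stops at the first acceptance or after the target, and withdraws its deposits at the end of the trial. With no deposits, the probe overspends. With all of them, rejecting it violates efficiency.

### 5.3 Decoys

We first define a *rehearsal*, in which Alice is absent. Each round has two independent fair bits, $F$ and $O$, and produces a bit $G$. The attacker's *record* contains:

- all past answers, and the targets of completed trials;
- the bit $O$ of each completed round;
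- the pair $(F,G)$ of each completed round with $O=1$.

Before a trial, the attacker computes numbers $p_{j,i}$ for $1\le j\le u$ and $0\le i\le g$. Suppose that the deposits stopped after the first $i$ coins of batch $j$, while the probes continued. Then $p_{j,i}$ is the probability of an acceptance in $I_j$, given the record and given no acceptance before $I_j$. It averages over the new target, the relay's state and all unrecorded bits. Call $(j,i)$, with $i<g$, *ripe* if

$$p_{j,i+1}-p_{j,i}\ge\max\{a,\ b\,p_{j,i}\}.\tag{2}$$

Let $(j,i)$ be the lexicographically first ripe pair, if there is one. If the trial reaches the slot of coin $i+1$ of batch $j$, the attacker deposits a *decoy* of $F$ coins there. It then stops depositing and probes to the end of $I_j$.

Whether a probe is accepted is a Bernoulli variable with mean $p_{j,i+F}$. Using (2) and Lemma 1, the attacker converts it into an $(a,b)$-bit $G$ about $F$. It withdraws its deposits, leaves the decoy in place, and skips the round's remaining trials.

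A round *misses* if none of its trials reaches a ripe pair. For such a round, we draw $G$ directly as an $(a,b)$-bit about $F$. These rules define the rehearsal by induction on time.

**The real attack.** The attacker picks a uniform round $t^*$ and follows the rehearsal's strategy with two changes. It sets $O=0$ in round $t^*$, and it marks that round's decoy slot for Alice. The strategy never consults an unrecorded $F$ after depositing it, so it runs without knowing $\theta$.

## 6 Analysis

### 6.1 Integrity and efficiency

**Theorem 1.** *Dusk has collateral $68w$.*

*Proof.* Except with probability $2(n+1)/n^3$, the first $n+1$ thresholds lie in $(1+T^{-3},e^{3L}]$. Then no epoch closes without a settlement, so at most $n$ epochs close. Moreover, every probe finds $T^{-4}e^{\beta v}\le e^{3L}$, so $v\le14w$.

A Laplace variable $X$ of scale $s$ has $\mathbb Ee^{X/(2s)}=4/3$. The noise in some prefix therefore exceeds $20w$ in absolute value with probability at most $2^d\cdot2(4/3)^de^{-5d}\le2n^{-4}$.

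With probability at least $1-1/n$, the estimate is thus always within $34w$ of $x$. This gives both conditions of Definition 1. □

### 6.2 Privacy

**Theorem 2.** *An online simulator that receives one sample of $R(w)$, and is not told $\theta$, reproduces exactly the interaction of any attacker with Dusk.*

*Proof.* The simulator runs Dusk on the traffic without Alice's coin. Let $A_0$ be the value of $A$ just before the marked slot. Given the history, $W/A_0$ is distributed as a fresh threshold. For the rest of this epoch, if the simulator's value is $A$, the true value is $A_0+e^{\theta\beta}(A-A_0)$. The epoch therefore closes when $A/A_0$ reaches a threshold $W_\theta$ with

$$\Pr[W_\theta>y]=\big(1+e^{\theta\beta}(y-1)\big)^{-q}.$$

The ratio of the densities of $W_1$ and $W_0$ is

$$e^\beta\Big(\frac{y}{1+e^\beta(y-1)}\Big)^{1+q}\in[e^{-q\beta},e^\beta]\subseteq\Big[1-\frac dw,\ 1+\frac Lw\Big].$$

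By Lemma 1, the simulator can draw $W_\theta$ from the rare bit.

The only other effect of Alice's coin is to add $\theta$ to the $d$ non-root nodes that contain this epoch. None of their noise has been used yet. A unit shift changes the Laplace density by a factor within $e^{\pm d/(2w)}$. So each node's noise plus $\theta$ can be drawn from one balanced bit. □

### 6.3 Optimality

Put $c=10^{-4}$. Call a channel *admissible for $\omega$* if $n$ exceeds a suitable absolute constant, $\omega$ is an integer with $L\le\omega\le n^c$, and $C\ge12\omega$.

**Theorem 3.** *There is an absolute constant $K$ with the following property. For every relay with collateral $\omega$ on an admissible channel, some attacker outputs an exact sample of $R(K\omega)$.*

*Proof.* See Appendix A. □

**Theorem 4.** *In any network, let each channel $e$ be admissible for $\omega_e$ and run any relay with collateral $\omega_e$. Replace these relays by Dusk with collateral $68K\omega_e$, enlarging capacities if desired. For every attacker on the new network, some attacker on the old network has the same output distribution for every $\theta$.*

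*In particular, for every routing distribution, the new network satisfies every $(\varepsilon,\delta)$ guarantee of the old one.*

*Proof.* Run Theorem 3 separately on each old channel, pausing each at its mark until all are ready. This yields independent samples of $R(K\omega_e)$ about the bits $\theta_e$. Give them to the simulators of Theorem 2, and run the given attacker against these simulators. □

The same conclusion holds for Rényi divergences, for the probability of guessing the route, and for any other measure of leakage that post-processing cannot increase.

### 6.4 Slots that follow a clock

An attacker cannot pause a clock. However, it can draw its marks in advance, and they coincide in real time if the channels open at suitable times.

**Theorem 5.** *Theorem 3 holds for an attacker that draws its mark before the channel opens, if the rare bit is replaced by a $\big(\frac1{K\omega},\frac L{K\omega}\big)$-bit. If $T\le n^\gamma$, Theorems 3 and 4 hold unchanged for such attackers, with $K$ depending on $\gamma$.*

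*Proof.* See Appendix B. □

## 7 The Least Cost of Privacy

Theorems 1–3 reduce the cost of privacy to a calculation with independent bits. We carry it out for Twilight's routing rule. Let $\lambda=\ln(1/\delta)$ and

$$B(N,\kappa)=\begin{cases}\sqrt{N\kappa\lambda}&\text{if }\lambda\le N\kappa,\\[2pt] \min\big\{N,\ \lambda/\ln\frac{e\lambda}{N\kappa}\big\}&\text{otherwise,}\end{cases}$$

with $B=N$ when $\delta=0$. Put $\Phi=d\,B(rld,1)+L\,B(rl,q)$.

**Theorem 6.** *There are absolute constants $c_0,K_0>0$ such that the following holds for large $n$. Let Alice choose uniformly among $r$ disjoint routes of $l$ channels. Suppose that $r\varepsilon\le c_0$, $0\le\delta\le(\varepsilon/L)^{K_0}$ and $\Phi/(r\varepsilon)\le\min\{n^c,C\}$. Then, in the model of §3.1, the least common collateral that permits $(\varepsilon,\delta)$-privacy is $\Theta(\Phi/(r\varepsilon))$, and Dusk attains it.*

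*Proof.* See Appendix C. □

| Case | Order of the optimal collateral |
|---|---|
| $l=r=1$ | $\big(d^{3/2}\sqrt{\min\{d,\lambda\}}+L\big)/\varepsilon$ |
| $\delta=0$ | $l(d^2+L)/\varepsilon$ |
| $T\le n^{O(1)}$ and $\lambda\le rld$ | $\sqrt{l\lambda/r}\;L^{3/2}/\varepsilon$ |
| $\lambda\le rlq$ | $\sqrt{l\lambda/r}\,\sqrt{d^3+dL}/\varepsilon$ |

*Table 2: Special cases of Theorem 6.*

The third row matches (1). On a busy channel, Twilight's collateral can therefore be improved by only a constant factor. When $\log n=o(\log T)$, the fourth row improves on (1) by an unbounded factor.

**Many routes.** The gain of $\sqrt r$ cannot continue indefinitely, whatever the relays do.

**Theorem 7.** *Let Alice use any distribution on $r$ routes, possibly overlapping, each with at least $l$ channels. If the channels are admissible for $\omega$, the relays have collateral $\omega$, and the network is $(1,1/10)$-private, then*

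$$\omega=\Omega\Big(\sqrt{l(d^3+dL)/\ln(5r)}\Big).$$

*Proof.* Extract $R(w)$, with $w=K\omega$, from every channel. We have $\sqrt{1+y}\le1+y/2-y^2/12$ on $[-1,1]$. Hence the likelihood ratio $\rho_i$ of the bits on route $i$ satisfies

$$\mathbb E_0\sqrt{\rho_i}\le\zeta:=e^{-l(d^3+dL)/(12w^2)}.$$

By Markov's inequality, the event that some $\rho_i\ge1$ has probability at most $r\zeta$ without the payment and at least $1-\zeta$ with it. Privacy forces $\zeta\ge1/(5r)$. □

## 8 Related Work

Tang et al. [17] study the trade-off between privacy and utility when a PCN publishes noisy balances. Twilight [8] reuses noise through the tree mechanism of [5, 9]. Dwork et al. [10] combine that tree with a private partition of a sparse stream, and Dusk inherits this structure.

Cohen et al. [6] prove that online counting requires error $\Omega(\min\{n,\log T\})$. Our trials use their halving argument, applied to probabilities conditioned on survival.

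Bairaktari, Dahl and Larsen [1] prove lower bounds of order $\log^{3/2}n$ for approximate privacy and $\log^2n$ for pure privacy. Harrison and Leeman [12] obtain tight bounds for pure privacy and for polynomially small $\delta$. Appendix A.3 borrows from them the idea of comparing extreme errors in alternating subtrees of a four-way split. Our decoys play the role of the reduction to input-independent noise in [1, 2].

The first row of Table 2 is essentially known from these works, whose lower bounds, unlike ours, need no adaptivity. They bound the error of one counter at given privacy parameters. Theorems 2 and 3 determine the entire leak, which is what composition and random routing require. We know of no earlier characterization of this kind for a continual counter.

Ghosh et al. [11] show that, for a single count and a fixed privacy level, one mechanism is best for all users' utilities. Brenner and Nissim [4] show that this rarely extends to other queries. Theorem 4 fixes the utility requirement and varies the measure of privacy. Simulation from randomized response underlies the composition theorems of [7, 14, 18].

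## 9 Conclusion

In our model and parameter range, every relay leaks the same few bits, and Dusk leaks only those. Among independent relays, the choice of mechanism is therefore settled up to a constant factor in collateral, however clients route. Our results do not cover relays that coordinate their noise. Dusk also keeps state, and we do not know whether Twilight's stateless enclave can match it.

## A Analysis of the Attack

We prove Theorem 3. For large $n$ we have $u\ge L/5$ and $2\omega+1\le ug\le3\omega$, so $(1+b)^g\le1.01$.

The attack uses $O(n^{3/10}\omega)<n$ settlements and $O(n^{3/10}T^{1/4}\omega)<T$ slots. With the overseer, the balance stays in $[x_0,x_0+4\omega]$. The relay thus faces valid traffic, and Definition 1 applies to its uncorrected answers.

### A.1 Reaching a ripe pair

**Lemma 2.** *In the rehearsal, some round misses with probability $O(n^{-7/10})$.*

*Proof.* Fix the record before a trial, and consider the pairs that precede the first ripe one. Since $a=bq$, failure of (2) gives $p_{j,i+1}+q\le(1+b)(p_{j,i}+q)$. Hence, for every batch that precedes the first ripe pair,

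$$p_{j,g}\le1.01\,p_{j,0}+0.01\,q.$$

If deposits stop after batch $j$, the run is independent of which half of $I_j$ is $I_{j+1}$. Given that it reaches $I_j$ without an acceptance, its first acceptance lies in $I_{j+1}$ with probability $p_{j,g}/2$. It reaches $I_{j+1}$ with probability at least $1-p_{j,g}$. Therefore

$$p_{j+1,0}\le\frac{p_{j,g}}{2(1-p_{j,g})}.$$

The overseer ensures that $p_{1,0}=0$. Induction gives $p_{j,g}\le q/40$, and also shows that the conditioning events have positive probability.

Consequently, with probability at least

$$(1-q/40)^u\ge e^{-d/156}\ge n^{-1/100},$$

the trial either reaches its first ripe pair or makes all deposits and has its target probe rejected. All $M$ trials of a round avoid both outcomes with probability at most $\exp(-n^{9/100})$.

The targets can be drawn in advance. By efficiency, each target probe is therefore wrongly rejected with probability at most $1/n$. There are $O(n^{3/10})$ trials, and a union bound completes the proof. □

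### A.2 Hiding Alice among the decoys

Let $J$ be the block of round $t^*$, and let $G^*$ be that round's bit. Let $Z_k\in\{0,\dots,\omega\}$ be the value of $x-x_0$ at the end of block $k$. The attacker knows every settlement except Alice's. Unless round $t^*$ misses, it can therefore compute

$$Z'_k=Z_k-\theta\,\mathbf 1[k\ge J].$$

**Lemma 3.** *With the overseer, $(G^*,J,Z)$ is within total variation distance $8/\sqrt M$ of an independent triple. In that triple, $G^*$ is an $(a,b)$-bit about $\theta$, $J$ is uniform, and $Z$ has its rehearsal distribution.*

*Proof.* Fix $\theta$ and $y\in\{0,1\}$, and let $\pi$ be the probability that an $(a,b)$-bit about $\theta$ equals $y$. In the rehearsal, put $X_t=\mathbf 1[F_t=\theta,\ G_t=y]$.

The bit $F_t$ has no effect before its decoy slot. By the construction of $G_t$, the variable $X_t$ thus has mean $\pi/2$ given the record before round $t$. Write

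$$(1-O_t)X_t-\pi/4=(1-2O_t)X_t+(O_tX_t-\pi/4).$$

The terms $(1-2O_t)X_t$ are martingale differences for the full history, because $O_t$ is not used until the round ends. The terms $O_tX_t-\pi/4$ are martingale differences for the record, which determines $O_tX_t$. Both are bounded by 1. So the sum $N_k$ of $(1-O_t)X_t$ over block $k$ satisfies

$$\mathbb E|N_k-M\pi/4|\le2\sqrt M.\tag{3}$$

Given $t^*=t$, the real attack is the rehearsal conditioned on $(O_t,F_t)=(0,\theta)$, an event of probability $1/4$. Hence

$$\Pr[G^*=y,\ J=k,\ Z=z]=4^{-h}\,\mathbb E\Big[\mathbf 1[Z=z]\,\frac{4N_k}M\Big],$$

where the expectation is over the rehearsal. Apply (3) and sum over $y$, $k$ and $z$. □

The same conditioning shows that round $t^*$ misses with probability $O(n^{-7/10})$. By Definition 1, the overseer intervenes with probability $O(4^hM\omega/n)$.

We now remove the overseer. The attacker goes idle if its record is impossible in the rehearsal, or if a settlement could make the traffic invalid. If it has marked no slot, it marks the last one. Up to total variation $O(n^{-1/20})$, it still obtains $(G^*,J,Z')$ from the independent triple of Lemma 3.

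### A.3 Extracting the balanced bits

Work with the independent triple. Arrange the blocks, in order, as the leaves of a 4-ary tree of height $h$. Put $s=\lceil16\omega/h\rceil$, and let $\varphi(y)$ be $y/s$ clipped to $[-1,1]$.

At an internal node, let $D$ be the minimum of $Z$ under the first child minus its minimum under the third. Define $D'$ from $Z'$ in the same way. If $J$ lies under the second child, then $D'=D+\theta$. If it lies under the fourth, then $D'=D$.

At each of the $h$ internal nodes on the path to $J$, the attacker draws a random sign. Its mean is $\varphi(D')$ if the path takes the second child, $-\varphi(D')$ if it takes the fourth, and zero otherwise. Given $Z$ and all earlier steps, the next child is uniform, so the sign has mean

$$\tfrac14\big(\varphi(D+\theta)-\varphi(D)\big).$$

For $\theta=0$, the signs are therefore independent and fair. For $\theta=1$, the mean is nonnegative, and it equals $1/(4s)$ at *good* nodes, those with $|D|<s$.

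**Most nodes are good.** At any other node, one designated child has a minimum at least $s$ above the node's minimum. Minima never decrease along the path and lie in $[0,\omega]$. So the path takes a designated child at most $\omega/s\le h/16$ times. By Hoeffding's inequality, it meets more than $h/2$ nodes that are not good with probability at most

$$\Pr[\mathrm{Bin}(h/2,1/4)\le h/16]\le e^{-h/64}.$$

**Comparison with independent signs.** Let $\theta=1$, and let $S$ be the sum of the signs. Prepare two decks of $h/2$ independent signs each: a biased deck with mean $1/(4s)$, and a fair deck. Draw from the biased deck at good nodes and from the fair deck elsewhere. If the required deck is empty, use the other one.

The deck is chosen before its card is seen. We can thus couple each step so that the attacker's sign is at least the card, unless a node that is not good draws a biased card. That exception requires more than $h/2$ such nodes. All cards are eventually drawn, so their total $S^\circ$ satisfies $S\ge S^\circ$ except with probability $e^{-h/64}$.

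Put $\mu=1/(12s)$. The sum of one biased and one fair card stochastically dominates the sum of two independent signs of mean $\mu$, because $1+3\mu\ge(1+\mu)^2$ and $1-3\mu\le(1-\mu)^2$. Hence $\max\{S,S^\circ\}$ dominates a sum of $h$ independent signs of mean $\mu$.

The best tests for $h$ independent $(\mu,\mu)$-bits are randomized upper thresholds on their sum. By Blackwell's theorem, these bits are simulated by the leak that equals $S$ when $\theta=0$ and $\max\{S,S^\circ\}$ when $\theta=1$. The attacker applies the simulating map to $S$.

Together with $G^*$, it now holds $h$ $(\mu,\mu)$-bits and one $(a,b)$-bit, all independent, up to total variation

$$e^{-h/64}+O(n^{-1/20})\le\eta:=n^{-1/1000}.$$

### A.4 Removing the error

Keep $m=\lfloor d/10^4\rfloor$ of the $(\mu,\mu)$-bits and the $(a,b)$-bit. Independently, with probability $1/2$, replace each by a fresh sample from its ideal distribution under $\theta=0$. On ideal inputs, this halves both parameters of every bit. On any input, every output string has probability at least $4^{-m}/(4L)$.

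Let $E_\theta$ be the ideal output distribution minus the actual one. Its entries sum to zero and are at most $\eta$ in absolute value.

Let $Y$ be the first input bit, and let $y_\theta$ be its actual mean. Since $\mu\ge h/(204\omega)\ge1/\omega$, we have $y_1-y_0\ge\mu/2-2\eta\ge\mu/4$. Add

$$\frac{(y_1-Y)E_0+(Y-y_0)E_1}{y_1-y_0}$$

to the conditional output distribution. Each entry changes by at most $8\eta/\mu$. This is less than $4^{-m}/(4L)$, because $L\le\omega\le n^c$ and $4^m\le2n^{1/5000}$. The result is therefore still a probability distribution. The added term has mean $E_\theta$, so the output is now exactly ideal for both values of $\theta$.

Finally, $\mu=\Omega(d/\omega)$ and $\lceil d/m\rceil=O(1)$. For a large enough $K$, Lemma 1 turns each $(\mu/2,\mu/2)$-bit into $\lceil d/m\rceil$ independent balanced bits of $R(K\omega)$. It also turns the $(a/2,b/2)$-bit into the rare bit. □

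## B Marks Drawn in Advance

We prove Theorem 5. Give each round a single trial, and draw its target and a uniform pair $(j,i)$, with $i<g$, in advance. Deposits stop after coin $i$ of batch $j$, and probes continue to the end of $I_j$. The decoy always takes the slot of coin $i+1$.

Let $f_{j,i}$ be the probability, given only the record, that the first acceptance lies in $I_j$ when deposits stop at $(j,i)$. As in Lemma 2, $f_{1,0}=0$ and $f_{j+1,0}=f_{j,g}/2$.

Consider a trial that makes all deposits. If its first acceptance occurs no later than the target, it lies in the last interval $I_j$ to have begun. So $U=\sum_jf_{j,g}$ is at least the probability of such an acceptance. Say that the round misses if $U<1/2$. By efficiency and Markov's inequality, this has probability at most $2/n$.

Call $(j,i)$ *useful* if $f_{j,i+1}-f_{j,i}\ge bf_{j,i}$, and let $\Sigma$ be the sum of these increments over all useful pairs. At every other pair, $f$ grows by a factor of at most $1+b$. Summing over batches gives $U\le1.01(U/2+\Sigma)$. Hence $\Sigma\ge1/5$ unless the round misses.

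Now consider the event that the drawn pair is useful and the first acceptance lies in $I_j$. Its probability has the form $p+F\tau$, with

$$\tau=\frac{\Sigma}{ug}\ge\max\Big\{\frac1{15\omega},\ bp\Big\}.$$

Lemma 1 converts it into an $(a,b)$-bit with $a=1/(2000\omega)$. Appendices A.2–A.4 apply unchanged, which proves the first claim.

If $T\le n^\gamma$, then $L=O(\gamma d)$. By Lemma 1, one balanced bit of $R(w)$ then simulates a balanced bit together with the rare bit of $R(w')$, for some $w'=O(\gamma w)$. This proves the second claim. □

## C Cost Analysis

We prove Theorem 6 for $\delta>0$. The case $\delta=0$ follows, since $\Phi$ is constant for all sufficiently small $\delta$.

Give every channel the leak $R(w)$, with $w\ge2L$. Let $P$ and $Q$ be the joint distributions without and with the payment. Write each bit's likelihood ratio as $1+\xi$. Let $\rho_i$ be the product of these ratios on route $i$, so that

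$$\rho=\frac{dQ}{dP}=\frac1r\sum_i\rho_i.$$

Let $\Lambda_i$ be the sum of the $\xi$ on route $i$, and let $V$ be the sum of all the $\xi^2$. Put $H^2=(\sum_i\Lambda_i)^2+\sum_i\Lambda_i^2+V$.

**Lemma 4.** *There are absolute constants $K_1,c_1>0$ such that, under $P$,*

$$\Pr[H>K_1\Phi/w]\le\delta^3,\qquad\Pr\Big[\sum_i\Lambda_i\ge c_1\Phi/w\Big]\ge\delta^{1/2},\qquad\mathbb EV\le(\Phi/w)^2.$$

*Proof.* We treat the balanced bits and the rare bits separately. Each group consists of $N$ independent $(\kappa b,b)$-bits and contributes $bB$ to $\Phi/w$, where $B=B(N,\kappa)$. The number $X$ of ones in the group is binomial, with mean $\nu\in[N\kappa/2,N\kappa]$ and success probability at most $1/2$.

The bound on $\delta$ gives $B\ge1$. Also, $B\ge N\kappa$ when $\lambda>N\kappa$. So the group contributes $N\kappa b^2\le b^2B^2$ to $\mathbb EV$.

*Upper tail.* The quantity $H$ is the norm of a sum of independent centered vectors of norm $\sqrt3|\xi|$. For such vectors in a Hilbert space, with norms at most $M_0$ and total variance $\sigma^2$, the norm of the sum exceeds $y$ with probability at most $2\exp(-y^2/(2\sigma^2+2M_0y/3))$ [16]. If $\lambda\le N\kappa$, the group's sum therefore has norm $O(bB)$ except with probability $\delta^3/2$.

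If $\lambda>N\kappa$, its norm is at most $\sqrt3\,b(N\kappa+X)$. The bounds $X\le N$ and $\Pr[X\ge k]\le(eN\kappa/k)^k$ then give the same conclusion. The triangle inequality combines the two groups.

*Anti-concentration.* The group contributes $(1+\kappa)b(X-\nu)$ to $\sum_i\Lambda_i$. The groups are independent, so it suffices to show that $X-\nu=\Omega(B)$ with probability at least $\delta^{1/4}$. Fix a small constant $c_2$.

If $\nu\ge c_2\lambda$, we use the bound $\Pr[X\ge(1+\gamma)\nu]\ge e^{-9\gamma^2\nu}$, valid for $0<\gamma\le1/2$ and $\gamma^2\nu\ge3$ [15]. Taking $\gamma^2=c_2\lambda/(4\nu)$ gives a deviation of $\Omega(\sqrt{\nu\lambda})=\Omega(B)$.

If $\nu<c_2\lambda$, put $y=4\lambda/\nu$ and $k=\min\{N,\lceil\lambda/(8\ln y)\rceil\}$. Then $2\nu\le k\le\lambda$ and $k=\Omega(B)$. Split the bits into $k$ sets, each of size at least $N/(2k)$. Each set contains a one with probability at least $\nu/(4k)\ge1/y$. Since $y\le8L\lambda\le e^{\lambda/8}$, we get $\Pr[X\ge k]\ge y^{-k}\ge\delta^{1/4}$. □

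**Upper bound.** Take $w=8\max\{K_1,1\}\,\Phi/(r\varepsilon)$, which exceeds $2L$ because $\Phi\ge L$. Outside an event of $P$-probability at most $\delta^3$, we have $H\le r\varepsilon/8$. The inequalities $\xi-\xi^2\le\ln(1+\xi)\le\xi$ and $1+y\le e^y\le1+y+y^2$ (the last for $|y|\le1$) then give

$$r|\rho-1|\le H+H^2\le r\varepsilon/4,$$

so $|\ln\rho|\le\varepsilon$.

Also, $\mathbb E_P\rho^2\le e^{\mathbb EV}\le e$. By Cauchy–Schwarz, the exceptional event has $Q$-probability at most $\sqrt e\,\delta^{3/2}\le\delta$. Theorems 1 and 2 now give $(\varepsilon,\delta)$-privacy with collateral $68w$.

**Lower bound.** Take $w=c_1\Phi/(4r\varepsilon)$. If $c_0$ is small enough, then $w\ge2KL$. By Lemma 4 and the inequality of arithmetic and geometric means, there is an event $\mathcal E$ with $P(\mathcal E)\ge\delta^{1/2}/2$ on which

$$\ln\rho\ge\frac1r\Big(\sum_i\Lambda_i-V\Big)\ge4\varepsilon-O(r\varepsilon^2)\ge2\varepsilon.$$

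Then $Q(\mathcal E)-e^\varepsilon P(\mathcal E)\ge\varepsilon\delta^{1/2}/2>\delta$, so this leak is not $(\varepsilon,\delta)$-private.

We may assume that $c_1\le1$ and $K\ge12$, so the channels are admissible for $\omega=\lfloor w/K\rfloor$. By Theorem 3, any relays with at most this collateral let the attacker produce $R(w)$ on every channel. The required collateral is therefore $\Omega(\Phi/(r\varepsilon))$. □
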